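# Persistent Homology on Graphs: A Strict Dimension Hierarchy and the Substructures It Can Count

Claude

*Autonomous unpublished manuscript*

**Abstract.** Persistent homology is added to graph neural networks in the hope of capturing higher-order structure. We study a test that bounds such models from above. It alternates the $k$-dimensional folklore Weisfeiler–Leman algorithm ($k$-FWL) with the persistent homology, over all fields, of all filtered $d$-dimensional complexes defined by the current colours. We prove two theorems. First, every homological dimension is indispensable. For each $d\ge1$ and each prime $p$, a single Betti number, $\beta_d$ of the clique complex over $\mathbb F_p$, separates bounded-degree $n$-vertex graphs that the test cannot separate even when $k$ is linear in $n$. Second, for $k\ge 2d$ the test determines exactly the same homomorphism, subgraph and induced subgraph counts as $k$-FWL. The threshold $2d$ is optimal when Laplacian spectra are available. Both theorems rest on a gluing lemma for flows, which we prove using the Frobenius map.

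## 1 Introduction

Ballester and Rieck [3] showed that persistent homology is at least as expressive as $k$-FWL, provided that the filtration is chosen suitably. Their proof stores the output of $k$-FWL in the filtration values. It therefore leaves open what homology itself contributes, and their paper raises two questions of this kind.

The first concerns *dimension*. Their experiments improve as larger cliques are filled in. On the other hand, they observe that the standard hard instances for $k$-FWL have no triangles, and they expect high-dimensional homology not to be crucial for separating graphs. If a filtration may encode any graph invariant, dimension zero is indeed enough. The question is whether some fixed dimension is enough when the filtration has to be computed by a network.

The second concerns *substructures*. Persistent homology responds to cycles of any length, and it bounds the diameter and the girth. They ask for a formal account of the substructures that topological models capture.

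The usual Weisfeiler–Leman lower bounds answer neither question. Homology over a finite field involves solving linear systems, and such systems separate the Cai–Fürer–Immerman (CFI) graphs on which those bounds rely [6, 10].

**Contributions.** We address both questions for a test with three parameters: the order $k$, the number $\ell$ of vertices that may be individualised, and the dimension $d$ of the complexes.

1. The dimension hierarchy is strict at every level (Theorem 1). The $d$th Betti number of the clique complex cannot be replaced by any combination of homology in lower degrees, learned filtrations, several parameters, other coefficient fields, and Weisfeiler–Leman refinement of order up to $\varepsilon n$.
2. The largest treewidth of a substructure count determined by the test is exactly $\max(k,\ell+2d)$. For $k\ge\ell+2d$, a count is determined if and only if $k$-FWL already determines it (Theorem 2).

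The closest earlier results are Lichter's lower bound for linear-algebraic isomorphism tests [8, 19] and its planar version [20]. They require specially built base graphs. Our gluing lemma applies to every base graph of treewidth at least $2d+1$, which is what makes exact statements possible.

**Guide for readers.** Section 2 defines the test, and Section 3 states the two tools. Sections 4 and 5 contain the main theorems. Appendix A discusses earlier work, and Appendix B contains all proofs.

## 2 Background & Notation

Graphs are finite and simple. We write $\mathrm{Cl}(G)$ for the clique complex of $G$.

**The test.** We allow filtrations of the clique complex as well as filtrations involving arbitrary vertex sets. These are the two types considered in [3].

**Definition 1.** Let $d\ge1$, $\ell\ge0$ and $k\ge\ell+d$. The test $\mathrm{PH}(k,\ell,d)$ colours all vertex tuples of length at most $k+1$. The initial colour of a tuple lists the equalities and adjacencies among its entries.

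Fix a tuple $\mathbf x$ of at most $\ell$ *marks* and a *root* tuple $\mathbf y$ of length at most $d+1$. The *label* of a nonempty vertex set $\sigma$ with $|\sigma|\le d+1$ is the multiset of colours of the tuples $\mathbf{xz}$, where $\mathbf z$ runs over the orderings of $\sigma$. If all vertices of $\sigma$ occur in $\mathbf y$, the label also contains $\{i:y_i\in\sigma\}$.

A *rule* assigns to each label a point of $\mathbb R^e$, for some $e\ge 1$, or the value $\infty$, which omits the simplex. The *record* of $(\mathbf x,\mathbf y)$ lists the rules that define a filtration. For each such rule, it contains the isomorphism types of the persistence modules in all degrees and over all fields. It also contains the spectra of the real Laplacians $\partial_j\partial_j^{\mathsf T}$ of all sublevel complexes.

In each round, the new colour of a tuple $\mathbf z$ consists of

- the old colours of all tuples formed from entries of $\mathbf z$, indexed by positions;
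- the multiset of old colours of the extensions $\mathbf zv$, if $|\mathbf z|\le k$;
- the record of each splitting $\mathbf z=\mathbf{xy}$ into marks and a root.

The test *separates* two graphs if their empty tuples receive different colours in some round.

Without records, this refinement has the same power as $k$-FWL [6, 14]. Rules model learned filtrations. Marks model the individualisation used by subgraph networks. Roots let a single simplex perturb its own filtration value, so that topological information flows back to individual vertices and simplices. Homology in degrees below $d$ depends only on the $d$-skeleton, so in those degrees the test also covers complexes of higher dimension.

**Substructure counts.** A *graph motif parameter* is a finite sum $\sum_F c_F\hom(F,\cdot)$ over pairwise non-isomorphic graphs $F$, with real coefficients $c_F\ne0$ [7]. The expansion is unique because the functions $\hom(F,\cdot)$ are linearly independent [21]. The *treewidth* of the parameter is the largest treewidth of a graph in its expansion. A test *determines* the parameter if it separates any two graphs on which the parameter differs.

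**Flows and havens.** A *flow* on a graph is an antisymmetric function $f(v,w)$ on adjacent pairs, with values in an abelian group. Its divergence at $v$ is $\sum_w f(v,w)$. A *circulation* has divergence zero. A *$\theta$-flow from $s$ to $w$* has divergence $\theta(1_s-1_w)$. We write $E(J)$ for the set of edges with an endpoint in $J$.

A *$t$-haven* of a graph $B$ assigns to each set $J$ of at most $t$ vertices the vertex set $D(J)$ of a component of $B-J$, such that $D(J)\subseteq D(I)$ whenever $I\subseteq J$. Every graph of treewidth at least $t$ has a $t$-haven [25].

A $\theta$-flow that ends in $D(J)$ can be *rerouted* to end at any other vertex of $D(J)$, by adding a flow along a path inside $D(J)$. This does not change the flow on $E(J)$.

## 3 Properties of Flows

Throughout, $p$ is a prime, $\tau$ is a power of $p$, and $q=p\tau$. Thus $\tau\mathbb Z_q$ has order $p$.

Let $B$ be a connected graph with a $(2d+1)$-haven $D$, and let $s$ be a vertex. For $|J|\le 2d+1$, put
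$$A_J=\{\,f|_{E(J)} : f \text{ is a } \mathbb Z_q\text{-valued } \tau\text{-flow from } s \text{ to a vertex of } D(J)\,\}.$$
Let $Z$ be the group of circulations, and let $N_J$ consist of those that vanish on $E(J)$. By rerouting, we may fix the end vertex in the definition of $A_J$. Hence $Z/N_J$ acts freely and transitively on $A_J$.

Let $\mathbb F$ be a field. A choice of base point identifies the space $\mathbb F[A_J]$ of formal linear combinations with the group ring $\mathbb F[Z/N_J]$. We call $\nu\in\mathbb F[A_J]$ *invertible* if it corresponds to a unit. For $\mathbb F=\mathbb C$, we call it *unitary* if all its Fourier coefficients have modulus one. Neither notion depends on the base point. For $I\subseteq J$, restriction maps $A_J$ onto $A_I$, and the image of $\nu$ in $\mathbb F[A_I]$ is its *marginal*.

**Lemma 1 (Gluing).** *For all $B,D,d,p$ there is a $\tau_0$ such that the following holds whenever $\tau\ge\tau_0$. Let $\mathbb F$ be any field, let $R$ be a set of at most $d+1$ vertices, and let $s\in D(R)$. Then there are invertible elements $\nu_J\in\mathbb F[A_J]$, for $|J|\le d+1$, such that $\nu_I$ is the marginal of $\nu_J$ whenever $I\subseteq J$, and $\nu_R$ is the basis element $[0]$ given by the zero flow. For $\mathbb F=\mathbb C$, they can be chosen unitary.*

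The difficult case is characteristic $p$. There we first solve the problem for *rational* flows. The group rings over $\mathbb F_p$ are then perfect, so that pairwise compatible conditions are jointly compatible. Clearing denominators produces the factor $\tau$.

We apply the lemma to a version of the CFI construction over abelian groups [20]. Let $H$ be a graph with a distinguished vertex $v_0$. Each edge $e$ carries a group $\Gamma_e$, which is $\mathbb Z_q$ (a *thick* edge), $\tau\mathbb Z_q$ (a *thin* edge) or $0$ (an *idle* edge). Let $H^+$ be $H$ without its idle edges.

For $i\in\{0,1\}$, the vertices of the graph $G_i$ are the pairs $(v,a)$, where $v\in V(H)$ and $a$ assigns to each neighbour $w$ of $v$ a value $a_w\in\Gamma_{vw}$, subject to
$$\sum_w a_w=i\,\tau\,1_{v_0}(v).$$
Vertices $(v,a)$ and $(w,a')$ are adjacent if $vw\in E(H)$ and $a_w+a'_v=0$. The projection $\pi(v,a)=v$ is a homomorphism to $H$.

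**Definition 2.** Let $C$ be a $(k+1)$-haven of $H^+$ with $v_0\in C(\emptyset)$, and let $P\subseteq V(H)$ with $|P|\le\ell$. A *shelter* for $P$ is a connected subgraph $B$ of $H$, with only thick edges and with $V(B)\subseteq C(P)$, together with a $(2d+1)$-haven $D$ of $B$ such that
$$D(J\cap V(B))\subseteq C(P\cup J)\qquad\text{for all } J\subseteq V(H) \text{ with } |J|\le d+1.$$

**Proposition 1.** *Suppose that every set of at most $\ell$ vertices has a shelter for which $\tau\ge\tau_0$. Then $\mathrm{PH}(k,\ell,d)$ does not separate $G_0$ and $G_1$. Nor does it separate the categorical products $G_0\times W$ and $G_1\times W$, for any graph $W$.*

## 4 The Dimension Hierarchy

**Theorem 1.** *For every $d\ge1$ and every prime $p$ there are constants $\varepsilon>0$ and $\Delta$ with the following property. For infinitely many $n$, there are connected $n$-vertex graphs $G,G'$ of maximum degree at most $\Delta$ such that*

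1. *$\beta_d(\mathrm{Cl}(G);\mathbb F_p)\neq\beta_d(\mathrm{Cl}(G');\mathbb F_p)$, and*
2. *$\mathrm{PH}(k,\ell,d)$ does not separate $G$ and $G'$ for any $k\le\varepsilon n$ and $\ell\le k-d$.*

The invariant in the first part uses simplices of dimension $d+1$, just one more than the test is given. It needs no learning and no particular filtration.

**Corollary 1.** *Expand the graphs of Theorem 1 to dimension $d+1$ and use coefficients in $\mathbb F_p$. Then their degree-$d$ persistence diagrams differ for every filtration of the clique complex, and also for the Vietoris–Rips filtration.*

Indeed, $\beta_d$ counts the essential classes in the first case, and the classes alive at scale $1$ in the second. The corollary covers all five filtrations in the main experiments of [3].

The construction starts from an expander and replaces each vertex by a closed band of $(d+1)$-simplices. The flow through a cross-section of a band can be read from $d+1$ consecutive vertices. Its leading base-$p$ digit is therefore a $d$-cochain, and the coboundary of this cochain detects the twist at $v_0$. At the same time, a band is $(2d+2)$-connected, which is just enough for it to be a shelter.

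## 5 Counting Substructures

**Theorem 2.** *Let $d\ge1$, $\ell\ge0$ and $k\ge\ell+d$.*

1. *Every graph motif parameter determined by $\mathrm{PH}(k,\ell,d)$ has treewidth at most $\max(k,\ell+2d)$.*
2. *The test determines every graph motif parameter of treewidth at most $k$, and some graph motif parameter of treewidth at least $\ell+2d$.*

*Hence the test determines the same graph motif parameters as $k$-FWL if and only if $k\ge\ell+2d$.*

The expansion of the subgraph count of $F$ involves exactly the loop-free graphs obtained from $F$ by identifying vertices, which we call its *quotients*. The expansion of the induced subgraph count involves only graphs on at most $|V(F)|$ vertices, and it includes the complete graph on $|V(F)|$ vertices [7]. This gives an explicit classification.

**Corollary 2.** *Let $k\ge\ell+2d$. The test $\mathrm{PH}(k,\ell,d)$ determines*

- *the number of homomorphisms from $F$ if and only if $F$ has treewidth at most $k$;*
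- *the number of copies of $F$ if and only if all quotients of $F$ have treewidth at most $k$;*
- *the number of induced copies of $F$ if and only if $|V(F)|\le k+1$.*

For example, $2$-FWL counts the cycles of a given length precisely when that length is at most seven [2]. Adding the persistent homology of all learned graph filtrations does not change this bound, although homology responds to cycles of every length.

## 6 Discussion

The two theorems distinguish the two meanings of expressivity used in [3]. As a means of separating graphs, each dimension of persistent homology contributes something that lower dimensions and very high Weisfeiler–Leman orders cannot supply. As a means of counting substructures exactly, it contributes nothing once $k\ge\ell+2d$.

These are worst-case results, and we have not estimated $\tau_0$ or the degree bound $\Delta$. The optimality of the threshold $\ell+2d$ uses Laplacian spectra. Whether persistence diagrams alone determine a new count when $k<\ell+2d$ remains open. Finally, our complexes are built on the vertex set of the graph and our coefficients are fields. Integral homology would require a different argument.

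## References

[1] A. Alzaga, R. Iglesias and R. Pignol. Spectra of symmetric powers of graphs and the Weisfeiler–Lehman refinements. *J. Combin. Theory Ser. B* 100, 2010.

[2] V. Arvind, F. Fuhlbrück, J. Köbler and O. Verbitsky. On Weisfeiler–Leman invariance: subgraph counts and related graph properties. *J. Comput. System Sci.* 113, 2020.

[3] R. Ballester and B. Rieck. On the expressivity of persistent homology in graph learning. arXiv:2302.09826.

[4] B. Bhatt and P. Scholze. Projectivity of the Witt vector affine Grassmannian. *Invent. Math.* 209, 2017.

[5] B. Bollobás. *Random Graphs*, 2nd ed., 2001, Section 7.6; and The isoperimetric number of random regular graphs. *European J. Combin.* 9, 1988.

[6] J.-Y. Cai, M. Fürer and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.

[7] R. Curticapean, H. Dell and D. Marx. Homomorphisms are a good basis for counting small subgraphs. *STOC*, 2017.

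[8] A. Dawar, E. Grädel and M. Lichter. Limitations of the invertible-map equivalences. arXiv:2109.07218.

[9] A. Dawar, E. Grädel and W. Pakusa. Approximations of isomorphism and logics with linear-algebraic operators. *ICALP*, 2019.

[10] A. Dawar, M. Grohe, B. Holm and B. Laubner. Logics with rank operators. *LICS*, 2009.

[11] A. Dawar and B. Holm. Pebble games with algebraic rules. arXiv:1205.0913.

[12] Z. Dvořák. On recognizing graphs by numbers of homomorphisms. *J. Graph Theory* 64, 2010.

[13] J. L. Franco, A. Q. Moura, M. Ponti and A. Souza. Message-passing graph persistence. arXiv:2611.06801.

[14] L. Hella. Logical hierarchies in PTIME. *Inform. and Comput.* 129, 1996.

[15] M. Horn, E. De Brouwer, M. Moor, Y. Moreau, B. Rieck and K. Borgwardt. Topological graph neural networks. arXiv:2102.07835.

[16] J. Immonen, A. Souza and V. Garg. Going beyond persistent homology using persistent homology. arXiv:2311.06152.

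[17] S. Keel. Basepoint freeness for nef and big line bundles in positive characteristic. *Ann. of Math.* 149, 1999.

[18] M. Lanzinger and P. Barceló. On the power of the Weisfeiler–Leman test for graph motif parameters. *ICLR*, 2024.

[19] M. Lichter. Separating rank logic from polynomial time. arXiv:2104.12999.

[20] M. Lichter, B. Pago and T. Seppelt. Limitations of game comonads via homomorphism indistinguishability. arXiv:2308.05693.

[21] L. Lovász. *Large Networks and Graph Limits*. AMS, 2012, Chapter 5.

[22] D. Neuen. Homomorphism-distinguishing closedness for graphs of bounded tree-width. arXiv:2304.07011.

[23] D. E. Roberson. Oddomorphisms and homomorphism indistinguishability over graphs of bounded degree. arXiv:2206.10321.

[24] T. Seppelt. Logical equivalences, homomorphism indistinguishability, and forbidden minors. *MFCS*, 2023.

[25] P. D. Seymour and R. Thomas. Graph searching and a min-max theorem for tree-width. *J. Combin. Theory Ser. B* 58, 1993.

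[26] Y. Verma, A. Souza and V. Garg. Topological neural networks go persistent, equivariant, and continuous. arXiv:2406.03164.

[27] M. Vila-Miñana et al. Motif-based filtrations for persistent homology: a framework for graph isomorphism and property prediction. arXiv:2604.15265.

## Appendix A. Extended Literature Review

Horn et al. [15] showed that persistent homology strengthens $1$-WL. Immonen et al. [16] characterised what vertex- and edge-colour filtrations of graphs distinguish. Verma et al. [26] showed that persistence strengthens simplicial message passing. Recent work develops further descriptors and filtrations and evaluates them on hard benchmarks [13, 27]. To our knowledge, neither the strictness of the dimension hierarchy at arbitrary order nor a classification of the counts determined by persistent homology has appeared before.

Linear algebra as an isomorphism test has been studied through rank logic [10] and the invertible-map game [11]. Dawar, Grädel and Pakusa [9] used semisimplicity to treat fields whose characteristic is coprime to the CFI group. Lichter [19] treated the remaining case for groups $\mathbb Z_{2^i}$, and the two arguments were combined in [8]. We take from Lichter the idea of hiding a highly divisible twist with linear combinations of local isomorphisms. His explicit construction needs base graphs of large degree, girth and connectivity. Lichter, Pago and Seppelt [20] adapted it to particular planar base graphs. Their result shows that each level of the invertible-map test misses some planar homomorphism count, but it gives no treewidth threshold. Lemma 1 replaces the explicit construction by an existence argument that needs only a haven.

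Passing to perfect rings to solve a gluing problem is a familiar method in algebraic geometry [4, 17]. Lemma 2 below is a case of the Chinese remainder theorem for distributive lattices of ideals. Parity constraints of high arity underlie the arity hierarchies of [10, 14].

For $k$-FWL alone, the classification in Theorem 2 is due to Neuen [22] and to Lanzinger and Barceló [18]. We follow this line of work in using homomorphism counts into CFI graphs [20, 23] and categorical products [24]. The trace argument in the second part of Theorem 2 is in the spirit of [1].

## Appendix B. Theorems & Proofs

### B.1 The gluing lemma

A commutative ring of characteristic $p$ is *perfect* if the Frobenius map $x\mapsto x^p$ is bijective.

**Lemma 2.** *In a perfect ring, finitely many cosets of radical ideals have a common element if any two of them do.*

*Proof.* An ideal of a perfect ring is radical if and only if it is closed under $p$th roots. Taking $p$th roots is additive, so sums and intersections of radical ideals are radical. Radical ideals satisfy $\mathfrak a\cap\mathfrak b=\mathfrak a\mathfrak b$, because $x=x^{1/p}(x^{1/p})^{p-1}$.

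Let the cosets be $x_j+\mathfrak a_j$ for $1\le j\le t$. By induction, some $x$ lies in the first $t-1$ of them. Each of these meets the last coset, so
$$x-x_t\in\bigcap_{j<t}(\mathfrak a_j+\mathfrak a_t)=\prod_{j<t}(\mathfrak a_j+\mathfrak a_t)\subseteq\Big(\bigcap_{j<t}\mathfrak a_j\Big)+\mathfrak a_t .$$
Write $x-x_t=y+z$ accordingly. Then $x-y=x_t+z$ lies in all the cosets. ∎

**Proof of Lemma 1.** The sets $A_J$ and the groups $Z$ and $N_J$ can also be defined for $\mathbb Q$-valued $1$-flows. Steps 1 and 2 apply to both versions. Call a vertex set *small* if it has at most $d+1$ elements.

*Step 1: transport.* If $I\subseteq J$, then $N_J\subseteq N_I$. For any subgroup $N$ of $Z$ containing $N_I$, restriction induces a $Z$-equivariant bijection $A_J/N\to A_I/N$.

A *walk* is a sequence $\omega=(I_0,\dots,I_t)$ of small sets in which consecutive sets are comparable by inclusion. Put $N_\omega=\sum_jN_{I_j}$. Composing the bijections above and their inverses gives a map
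$$T_\omega\colon A_{I_0}/N_\omega\longrightarrow A_{I_t}/N_\omega .$$

We claim that $T_\omega$ is the identity when $\omega$ is closed. This is clear if all its sets are equal. Otherwise one of them has at most $d$ elements. Rotating the walk conjugates $T_\omega$, so we may assume $|I_0|\le d$. Then $|I_0\cup I_j|\le2d+1$ for every $j$, and the restrictions
$$A_{I_0}/N_\omega\longleftarrow A_{I_0\cup I_j}/N_\omega\longrightarrow A_{I_j}/N_\omega$$
define a bijection $e_j\colon A_{I_0}/N_\omega\to A_{I_j}/N_\omega$. Restrictions commute, so the step from $I_j$ to $I_{j+1}$ equals $e_{j+1}e_j^{-1}$. Hence $T_\omega=e_te_0^{-1}=\mathrm{id}$.

*Step 2: the induction.* We choose the elements $\nu_I$ one at a time, beginning with $\nu_R=[0]$. The zero flow belongs to $A_R$ because $s\in D(R)$. We maintain the following condition.

> $(\ast)$ If $\nu_I$ and $\nu_{I'}$ have been chosen and $\omega$ is any walk from $I$ to $I'$, then $T_\omega$ maps the image of $\nu_I$ modulo $N_\omega$ to the image of $\nu_{I'}$.

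The intermediate sets of $\omega$ are arbitrary small sets. For $I=I'$, the condition holds by Step 1. Once all elements are chosen, the walk $(J,I)$ with $I\subseteq J$ shows that $\nu_I$ is the marginal of $\nu_J$.

Let $I$ be a new set, and identify $\mathbb F[A_I]$ with $\mathcal R=\mathbb F[Z/N_I]$. Each walk $\omega$ from an earlier set to $I$ prescribes $\nu_I$ modulo the ideal
$$\mathfrak a_\omega=\ker\big(\mathcal R\to\mathbb F[Z/N_\omega]\big).$$
Any two prescriptions are compatible. Indeed, $\mathcal R/(\mathfrak a_\omega+\mathfrak a_{\omega'})=\mathbb F[Z/(N_\omega+N_{\omega'})]$, and agreement in this ring is condition $(\ast)$ for $\omega$ followed by the reverse of $\omega'$.

In particular, walks with the same group $N_\omega$ give the same prescription, so there are only finitely many prescriptions. To maintain $(\ast)$, it suffices to satisfy all of them at once.

*Step 3: characteristic different from $p$.* Use $\mathbb Z_q$-valued flows. By Maschke's theorem, $\mathcal R$ is a finite product of fields. Each prescription fixes some of the coordinates. The prescribed values are consistent by Step 2, and they are nonzero because the earlier elements are invertible. Set all other coordinates to $1$. The resulting $\nu_I$ is invertible.

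For $\mathbb F=\mathbb C$, the coordinates are the Fourier coefficients, and by induction they all have modulus one. This step works for every $\tau$.

*Step 4: characteristic $p$.* It suffices to treat $\mathbb F_p$. We first use $\mathbb Q$-valued $1$-flows. For a rational vector space $V$, the group ring $\mathbb F_p[V]$ is perfect, since
$$\Big(\sum_v c_v[v]\Big)^p=\sum_v c_v[pv].$$
Both $Z/N_I$ and $Z/N_\omega$ are rational vector spaces. Hence $\mathcal R$ is perfect and each $\mathfrak a_\omega$ is radical. Lemma 2 completes the induction and gives a family with consistent marginals.

Represent every point in the support of every $\nu_J$ by a rational $1$-flow from $s$ to $D(J)$. Over all choices of $R$ and $s$, only finitely many flows occur. Choose a power $\tau_0$ of $p$ that clears the powers of $p$ in their denominators.

For $\tau\ge\tau_0$, the operation $f\mapsto\tau f\bmod q$ turns these flows into $\mathbb Z_q$-valued $\tau$-flows with the same endpoints. It commutes with restriction. Applying it to the family therefore preserves the marginal condition and the equation $\nu_R=[0]$.

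The coefficients of every $\nu_J$ sum to $1$, because $\nu_J$ and $\nu_R$ have the same marginal on $\emptyset$. The group ring of a finite abelian $p$-group in characteristic $p$ is local, and its maximal ideal consists of the elements with coefficient sum zero. Thus every $\nu_J$ is invertible. ∎

### B.2 From flows to persistence modules

**Proof of Proposition 1.** Flows on $H$ take their value on each edge $e$ in $\Gamma_e$. For $|P|\le k+1$, call a flow *$P$-admissible* if it is a $\tau$-flow from $v_0$ to a vertex of $C(P)$. Such a flow $g$ defines an isomorphism
$$g_*\colon G_0[\pi^{-1}P]\to G_1[\pi^{-1}P],\qquad (v,a)\mapsto(v,\,a+g(v,\cdot)).$$
It is also admissible for every subset of $P$. By the same formula, circulations act on $G_0$ as automorphisms.

For tuples of length at most $k+1$, write $\mathbf z\approx\mathbf z'$ if $\mathbf z'=g_*\mathbf z$ for some $\pi(\mathbf z)$-admissible flow $g$. The empty tuples are related. We show by induction on the round that related tuples have equal colours.

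Related tuples have the same initial colour, and corresponding tuples formed from their entries are related. Now let $|\mathbf z|\le k$ and $P=\pi(\mathbf z)$. For each $v\in V(H)$, reroute $g$ inside $C(P)$ so that it ends in $C(P\cup\{v\})$, and apply the resulting flow to the fibre over $v$. This gives a bijection $u\mapsto u'$ from $V(G_0)$ to $V(G_1)$ with $\mathbf zu\approx\mathbf z'u'$. Hence the multisets of extensions agree. It remains to compare records.

*The chain map.* Let $\mathbf{xy}\approx\mathbf x'\mathbf y'$ be witnessed by $g$, and put $P=\pi(\mathbf x)$ and $Y=\pi(\mathbf y)$. Let $(B,D)$ be a shelter for $P$, and write $J_B=J\cap V(B)$. Choose $s\in D(Y_B)\subseteq C(P\cup Y)$ and reroute $g$ to end at $s$. Fix a field $\mathbb F$, and take the family $(\nu_J)$ given by Lemma 1 with $R=Y_B$.

Let $J\subseteq V(H)$ with $|J|\le d+1$, and let $\alpha\in A_{J_B}$. Represent $\alpha$ by a flow $f$ on $B$ that ends in $D(J_B)$, and extend $f$ by zero. By the shelter condition, $g+f$ is $(P\cup J)$-admissible. It agrees with $g$ on $E(P)$, because $B$ avoids $P$. Its action over $J$ depends only on $\alpha$, and we denote this action by $\alpha_*$. Thus
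$$\mathbf{xz}\approx\mathbf x'\,\alpha_*\mathbf z\tag{1}$$
for every tuple $\mathbf z$ over $J$ of length at most $d+1$.

Consider the complexes of all vertex sets of size at most $d+1$ in $G_0$ and in $G_1$. Define a map between their oriented chains by
$$S[z_0,\dots,z_j]=\sum_{\alpha\in A_{J_B}}\nu_{J_B}(\alpha)\,[\alpha_*z_0,\dots,\alpha_*z_j],\qquad J=\{\pi z_0,\dots,\pi z_j\}.$$
On a face with projection $I\subseteq J$, the map $\alpha_*$ depends only on the restriction of $\alpha$ to $E(I_B)$. Since $\nu_{I_B}$ is the marginal of $\nu_{J_B}$, we have $\partial S=S\partial$.

The group $Z/N_{J_B}$ acts by signed permutations on the span of the simplices with projection exactly $J$. On this span, $S$ is the action of a unit of the group ring, followed by the bijection given by the base point of $A_{J_B}$. Hence $S$ is a chain isomorphism. For $\mathbb F=\mathbb C$, it is unitary.

*Labels.* Let $\sigma$ have projection $J$, and let $\alpha$ lie in the support of $\nu_{J_B}$. By (1) and the induction hypothesis, $\sigma$ and $\alpha_*\sigma$ carry the same multiset of colours.

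If $J\not\subseteq Y$, neither simplex is contained in the root. If $J\subseteq Y$, then $\nu_{J_B}=[0]$, so $\alpha_*$ is the restriction of $g_*$, which is a bijection over $Y$ sending $\mathbf y$ to $\mathbf y'$. In both cases the labels agree.

Thus $S$ maps the span of the simplices with a given label into the corresponding span for $G_1$. Since $S$ is bijective, it maps onto that span.

A set of simplices is a subcomplex if and only if its span is closed under $\partial$. So the same rules define filtrations on both sides, and for each of them $S$ is an isomorphism of filtered chain complexes. The persistence modules over $\mathbb F$ are therefore isomorphic. The unitary map for $\mathbb F=\mathbb C$ conjugates the Laplacians, so their spectra agree as well. Hence the records are equal.

For $G_i\times W$, let $\pi$ and all flows act on the first coordinate. Admissible flows still give isomorphisms over $P$, and circulations still give automorphisms. The same proof applies. ∎

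### B.3 Bands

Both theorems use the following graphs. For $m\ge1$ and even $L>3m$, the *band* $B(L,m)$ has vertex set $\mathbb Z_L$, and two distinct vertices are adjacent if their cyclic distance is at most $m$. It is $2m$-regular. It is also $2m$-connected, since disconnecting it requires deleting two disjoint runs of $m$ consecutive vertices.

Because $L>3m$, the maximal cliques are the *windows* $\sigma_i=\{i-m,\dots,i\}$. Two distinct windows share $m$ vertices only if they are consecutive, and we put $\rho_i=\sigma_i\cap\sigma_{i+1}$.

Orient $\sigma_i$ as $(-1)^{(m+1)i}[i-m,\dots,i]$, which is well defined since $L$ is even. These orientations are *coherent*: the windows $\sigma_i$ and $\sigma_{i+1}$ induce opposite orientations on $\rho_i$.

### B.4 Proof of Theorem 1

Put $m=d+1$, $r=d+2$ and $L=2mr$. The band $B(L,m)$ has the $(2d+1)$-haven $D(J)=\mathbb Z_L\setminus J$. Fix $\tau\ge\tau_0$ for this band and haven. Then $q$ depends only on $d$ and $p$.

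There is an $h>0$ such that, for all large even $t$, there is an $r$-regular, $r$-edge-connected graph $\Theta$ on $t$ vertices in which at least $h|U|$ edges leave every set $U$ with $|U|\le t/2$. Random regular graphs have these properties [5]. Fix such a graph with $t$ large.

**Step 1: a complex $X$.** For each vertex $u$ of $\Theta$, take a copy $B_u$ of $B(L,m)$ with thick edges. Call the $r$ multiples of $2m$ its *ports*, and match them with the edges of $\Theta$ at $u$. For a port $i$, put $\lambda_i=\sigma_i\setminus\{i-1\}$. These sets are pairwise disjoint. Since $m\ge2$, the set $\lambda_i$ contains both ends of $\sigma_i$, so it lies in no other window.

For each edge $uu'$ of $\Theta$, with ports $i\in B_u$ and $i'\in B_{u'}$, form a *handle* $w_1,\dots,w_{3m}$. Its first $m$ vertices list $\lambda_i$, its last $m$ vertices list $\lambda_{i'}$, and its middle $m$ vertices are new. Join any two vertices of the handle whose indices differ by at most $m$. The *spine* of the handle is the path
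$$i,\;w_{m+1},\;\dots,\;w_{2m},\;i'.$$
Spine edges are thin, and all other new edges are idle.

Let $X$ be the clique complex of the resulting graph. A clique that contains a new vertex lies in one handle, and every other clique lies in one band. So the facets of $X$ have dimension $d+1$. They are the windows of the bands and the sets of $m+1$ consecutive vertices of a handle.

The $d$-faces $\rho_i$ and the sets of $m$ consecutive vertices of a handle lie in exactly two facets. We call these faces *inner*. Every other $d$-face lies in exactly one facet and is called *outer*. Let $X^{\mathrm{out}}$ be the subcomplex generated by the outer faces.

The facets can be oriented coherently. Orient each band as in B.3, and propagate the orientation along each handle from its first end. If it disagrees at the second end, build that handle with two vertices transposed in the listing of $\lambda_{i'}$.

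From now on, chains have coefficients in $\mathbb F_p$. Let $c$ be the sum of the oriented facets. Then $\partial c$ is a nonzero chain of $X^{\mathrm{out}}$. The facets are connected through inner faces, so every $(d+1)$-cycle of $X$ is a multiple of $c$. Hence $X$ has no nonzero $(d+1)$-cycle.

**Step 2: two pairs of graphs.** Add a vertex $\hat\eta$ for every nonempty face $\eta$ of $X$. Join $\hat\eta$ to $\hat\eta'$ when one face strictly contains the other. Join $\hat\eta$ to an old vertex $v$ when $v\in\eta$ and $\eta\in X^{\mathrm{out}}$. All these edges are idle. Call the resulting graph $H^\bullet$. The hatted vertices span the barycentric subdivision of $X$, and we write $\mathrm{sd}$ for the subdivision chain map.

Let $v_0$ be a band vertex, and let $\sigma_*=\sigma_{v_0}$ be the window that ends at it. Put $H^\circ=H^\bullet-\hat\sigma_*$. The construction of Section 3 gives two pairs, $G_0^\bullet,G_1^\bullet$ and $G_0^\circ,G_1^\circ$.

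Fibres over hatted vertices are single points, which we identify with those vertices. All fibre sizes and degrees are bounded in terms of $d$ and $p$. The two graphs of a pair have the same number $n$ of vertices, and $t\le n=O(t)$.

The graphs are connected. To see this, note that every old vertex lies in an outer face. A band vertex $j$ lies in $\sigma_j\setminus\{j-1\}$ and in $\sigma_{j+m}\setminus\{j+m-1\}$, and at most one of $j$ and $j+m$ is a port. A middle vertex $w_j$ of a handle lies in $\{w_{j-m},\dots,w_j\}\setminus\{w_{j-1}\}$. So every vertex over an old vertex has a hatted neighbour, and the hatted vertices induce a connected graph with or without $\hat\sigma_*$.

The link of $\hat\sigma_*$ is a $d$-sphere with fundamental cycle $\gamma=\mathrm{sd}\,\partial\sigma_*$. Passing from $\mathrm{Cl}(G_i^\circ)$ to $\mathrm{Cl}(G_i^\bullet)$ attaches one $(d+1)$-cell along this sphere. This leaves $\beta_d$ unchanged if $\gamma$ is a boundary, and lowers it by one otherwise.

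**Step 3: $\gamma$ is a boundary in $\mathrm{Cl}(G_0^\circ)$.** The map $v\mapsto(v,0)$ embeds $H^\circ$ in $G_0^\circ$, so we may work in $\mathrm{Cl}(H^\circ)$.

For $\eta\in X^{\mathrm{out}}$, the vertices of $\eta$ and the hatted vertices of its faces span a cone with apex $\hat\eta$. These cones carry both the inclusion and $\mathrm{sd}$. The acyclic carrier theorem gives a map $T$ on the chains of $X^{\mathrm{out}}$ with $\partial T+T\partial=\mathrm{id}-\mathrm{sd}$. The chain
$$c-T\partial c-\mathrm{sd}(c-\sigma_*)$$
avoids $\hat\sigma_*$, and its boundary is $\gamma$.

**Step 4: $\gamma$ is not a boundary in $\mathrm{Cl}(G_1^\circ)$.** Represent $x\in\mathbb Z_q$ in $\{0,\dots,q-1\}$, and let $\langle x\rangle=\lfloor x/\tau\rfloor\in\mathbb F_p$ be its leading digit. Then
$$\langle x+y\rangle=\langle x\rangle+\langle y\rangle\qquad\text{for all } y\in\tau\mathbb Z_q.\tag{2}$$

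We define a $d$-cochain $\kappa$ on $\mathrm{Cl}(G_1^\circ)$. It vanishes on every simplex that does not project to an inner face. For a simplex over an inner face, we specify a *current* from one adjacent facet to the other. Reversing the direction negates the current. The value of $\kappa$, with the orientation induced by a facet, is the current out of that facet. This is consistent because the orientations are coherent.

- For a simplex $\{(j,a^j):j\in\rho_i\}$ in a band, put
$$x_i=\sum_{i-m<j\le i}\ \ \sum_{i<j'\le j+m}a^j_{j'} .$$
The current from $\sigma_i$ to $\sigma_{i+1}$ is $\langle x_i\rangle$.
- An inner face or a facet of a handle meets the spine in a nonempty subpath. In a simplex above it, the vertices over this subpath agree on the value $y\in\tau\mathbb Z_q$ sent along the spine in a given direction. The current across an inner face in that direction is $\langle y\rangle$.

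On a simplex over a facet, $\delta\kappa$ is the net current out of the facet. For a facet of a handle, this is zero.

Consider a simplex over a window $\sigma_i$. Let $y_i$ be the value that its vertex over $i$ sends along the spine, with $y_i=0$ if $i$ is not a port. Adjacency gives $a^j_i=-a^i_j$ for $i-m\le j<i$. So $x_i-x_{i-1}$ is the sum of $a^i_j$ over all neighbours $j$ of $i$ in the band. The defining equation of the fibre over $i$ now reads
$$x_i+y_i=x_{i-1}+\tau1_{v_0}(i).$$
By (2), the net current $\langle x_i\rangle-\langle x_{i-1}\rangle+\langle y_i\rangle$ equals $1_{v_0}(i)$.

Finally, in a $(d+1)$-simplex with a hatted vertex, the unhatted vertices project into a face of $X^{\mathrm{out}}$. None of its faces lies over an inner face, so $\delta\kappa$ vanishes on it.

We conclude that, for every $(d+1)$-chain $z$,
$$\kappa(\partial z)=\text{the coefficient of }\sigma_*\text{ in }\pi z.\tag{3}$$

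Suppose that $\partial z=\gamma$. Since $\gamma$ uses only hatted vertices, $\kappa(\gamma)=0$. So the coefficient in (3) is $0$.

On the other hand, order the vertices of $X$, and define $\psi\colon\mathrm{Cl}(H^\circ)\to X$ by $\psi(v)=v$ and $\psi(\hat\eta)=\min\eta$. If a clique has hatted vertices and $\eta$ is the largest of their faces, then the clique is mapped into $\eta$, and $\eta\neq\sigma_*$. Hence $\psi$ is simplicial, and $\sigma_*$ is the only simplex that it maps onto $\sigma_*$.

We have $\psi\circ\mathrm{sd}=\mathrm{id}$ on chains, as for any simplicial approximation of the identity. Therefore $\psi\pi z-\sigma_*$ is a $(d+1)$-cycle of $X$, and it vanishes by Step 1. So the coefficient in (3) is $1$, a contradiction.

Steps 2 to 4 give
$$\beta_d(\mathrm{Cl}\,G_0^\bullet)=\beta_d(\mathrm{Cl}\,G_0^\circ),\qquad\beta_d(\mathrm{Cl}\,G_1^\bullet)=\beta_d(\mathrm{Cl}\,G_1^\circ)-1 .$$
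At least one of the two pairs therefore has different Betti numbers. Let $G,G'$ be such a pair. This proves the first part of the theorem.

**Step 5: a haven.** In both pairs, $H^+$ consists of the bands, the spines and isolated vertices. Put $K=\lfloor ht/(9r^2)\rfloor$.

If fewer than $ht/8$ edges are deleted from $\Theta$, then by expansion the components with at most $t/2$ vertices contain fewer than $t/4$ vertices in total. So there is a *giant* component with more than $3t/4$ vertices.

For $|P|\le K$, let $E_P$ be the set of edges $uu'$ of $\Theta$ for which $P$ meets $B_u$, $B_{u'}$ or the spine between them. Then $|E_P|\le rK$, and $|E_P|+r-1<ht/8$ for large $t$. The bands in the giant component of $\Theta-E_P$ avoid $P$ and are linked by spines that avoid $P$.

Hence a unique component $C(P)$ of $H^+-P$ contains more than half of the bands entirely. Uniqueness gives monotonicity, so $C$ is a $K$-haven. Clearly $v_0\in C(\emptyset)$.

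**Step 6: shelters.** Fix $P$ with $|P|\le K-d-1$. Call a nonempty set $U\subseteq V(\Theta)$ *weak* if $|U|\le t/2$ and $e(U)\le r-1$, where $e(U)$ counts the edges of $\Theta-E_P$ that leave $U$. We claim that some vertex lies in no weak set.

Otherwise, choose a cover of $V(\Theta)$ by weak sets with the least total size. Cut functions satisfy
$$e(U\setminus U')+e(U'\setminus U)\le e(U)+e(U').$$
If two members of the cover met, one of them could thus be shrunk or discarded. So the members are disjoint.

Let $b(U)$ count the edges of $E_P$ that leave a member $U$. Edge-connectivity gives $b(U)\ge1$, and expansion then gives $h|U|\le r-1+b(U)\le r\,b(U)$. Summing over the cover yields
$$ht\le2r|E_P|\le2r^2K<ht,$$
a contradiction.

Let $u$ lie in no weak set, and let $J\subseteq V(H)$ with $|J|\le d+1=r-1$. Spines are vertex-disjoint, so the set $E'$ of edges whose spines meet $J$ has at most $r-1$ elements. The vertex $u$ lies in the giant component of $\Theta-E_P-E'$, since its component would otherwise be weak.

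The bands in this component avoid $P$ and remain connected after $J$ is deleted. They are linked by spines that avoid $P\cup J$, and all but at most $d+1$ of them avoid $J$. Therefore
$$V(B_u)\setminus J\subseteq C(P\cup J).$$
So $B_u$, with the haven $D$, is a shelter for $P$.

Proposition 1 now applies whenever $k+1\le K$ and $\ell\le k-d$. Since $n=O(t)$, this proves the second part of the theorem. ∎

### B.5 Proof of Theorem 2

**Part 1.** Put $K=\max(k,\ell+2d)+1$. Suppose that the test determines $\sum_Fc_F\hom(F,\cdot)$, and that a graph $H$ in this expansion has treewidth at least $K$. Let $C$ be a $K$-haven of $H$. Choose $v_0\in C(\emptyset)$, and make all edges of $H$ thick.

For $|P|\le\ell$, let $B=H[C(P)]$. For $J\subseteq C(P)$ with $|J|\le2d+1$, put $D(J)=C(P\cup J)$. This is a $(2d+1)$-haven of $B$.

For any $J\subseteq V(H)$ with $|J|\le d+1$, the set $D(J\cap V(B))$ is connected, avoids $P\cup J$, and contains $C(P\cup J)$. It therefore equals $C(P\cup J)$, so $(B,D)$ is a shelter for $P$. There are finitely many sets $P$, and we choose $\tau$ large enough for all their shelters.

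Next we compare homomorphism counts, as in [20, 23]. The lifts to $G_i$ of a homomorphism $H\to H$ are the solutions of a linear system over $\mathbb Z_q$. The system for $G_0$ is the homogeneous version of the system for $G_1$, so it has at least as many solutions. The identity lifts to $G_0$. It does not lift to $G_1$, since a lift would be a flow whose divergences sum to $\tau\ne0$. Hence
$$\hom(H,G_0)>\hom(H,G_1).\tag{4}$$

By Proposition 1, the parameter takes the same value on $G_0\times W$ and $G_1\times W$ for every graph $W$. Homomorphism counts are multiplicative in categorical products, so
$$\sum_Fc_F\big(\hom(F,G_0)-\hom(F,G_1)\big)\hom(F,W)=0\qquad\text{for all }W.$$
By linear independence, every coefficient in this sum vanishes. For $F=H$, this contradicts (4).

**Part 2.** The test refines $k$-FWL, which determines $\hom(F,\cdot)$ for all $F$ of treewidth at most $k$ [12]. It remains to find a determined parameter of treewidth at least $\ell+2d$.

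Fix an even $L>3d$. Let $\Phi(G)=\operatorname{tr}\big((\partial_d\partial_d^{\mathsf T})^L\big)$, computed in $\mathrm{Cl}(G)$ over $\mathbb R$. Up to a positive constant, $\Phi(G)$ equals
$$\sum\ \prod_{j\in\mathbb Z_L}[\mathbf s_j:\mathbf r_j]\,[\mathbf s_j:\mathbf r_{j+1}],$$
where the sum runs over ordered $(d+1)$-cliques $\mathbf s_j$ and ordered $d$-cliques $\mathbf r_j$, and the brackets denote incidence numbers.

A nonzero term determines injections from the positions of $\mathbf r_j$ and $\mathbf r_{j+1}$ into the positions of $\mathbf s_j$. Its sign depends only on these injections. For fixed injections, the number of terms is $\hom(Q,G)$, where $Q$ is obtained by gluing $L$ copies of $K_{d+1}$ cyclically as the injections prescribe. Gluings that create a loop contribute nothing. So $\Phi$ is a graph motif parameter.

Suppose that $Q\cong B(L,d)$. The $L$ cliques cover all $L$ edges $\{i,i+d\}$, and each window contains exactly one of these edges. Hence the cliques are the $L$ distinct windows. Consecutive cliques share $d$ vertices, so they run once around the band.

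Each ordered clique occurs twice in the product, so we may compute the sign using the coherent orientation from B.3. The sign is $(-1)^L=1$. Such gluings exist, so $\hom(B(L,d),\cdot)$ has a positive coefficient in $\Phi$.

Finally, let $\Phi_\ell(G)$ be the sum, over all ordered $\ell$-cliques $\mathbf x$, of the value of $\Phi$ on the subgraph induced by the common neighbours of $\mathbf x$. For $\ell=0$, this is $\Phi(G)$. The $d$-skeleton of the clique complex of that subgraph is defined by the initial labels with marks $\mathbf x$. Its Laplacian spectra therefore appear in a record, and the test determines $\Phi_\ell$.

The expansion of $\Phi_\ell$ is obtained from that of $\Phi$ by replacing each $Q$ with the join $K_\ell\vee Q$. Non-isomorphic graphs have non-isomorphic joins with $K_\ell$, so the expansion contains $K_\ell\vee B(L,d)$. This graph has minimum degree $\ell+2d$, and hence treewidth at least $\ell+2d$. ∎
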